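# Accurate contrastive explanations for private clustering on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive explanation tells an agent how much the cost of a clustering would rise if a center were placed where the agent wants it. It is a small difference of two large costs, so the approximation guarantees of private clustering say little about its accuracy. We show that on planar networks, $k$-median and $k$-means explanations for all locations can be published under pure differential privacy, with no multiplicative error and an additive error independent of the number of agents. On any strongly connected planar digraph, the effect of relocating one center can be released with error polylogarithmic in the size of the network, for every $k$. On undirected planar graphs, one synthetic population preserves the cost of every set of $k$ centers up to $k$ times a polylogarithm. This nearly matches the error needed to publish a single clustering. Without planarity, the error must grow as the square root of the population. Both upper bounds come from an exact factorization of planar distance matrices.

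## 1 Introduction

When a city places $k$ ambulance stations by solving a clustering problem, residents will ask why none was placed at a location $z$ that they prefer. A contrastive explanation answers with a number: the increase in total cost if a center had to be at $z$ [2]. This number depends on where everyone lives, so answering many such questions can reveal private locations.

Nguyen, Vetzler, Kraus and Vullikanti [1] introduced this problem under differential privacy (DP). They asked whether a bounded privacy budget can pay for an informative explanation for every agent. For Euclidean data, they bound the two costs separately, each up to a constant factor and an additive term. As they note, these are not bounds on the explanation. Even a factor $1+\alpha$ leaves the difference uncertain by $\alpha\cdot OPT$, which grows linearly with the number $n$ of agents.

We study the accuracy of the explanation itself, in the setting suggested by their motivating example. Agents travel on a public planar road network with $N$ vertices and diameter $D$. The earlier methods known to us either lose a multiplicative factor or have error polynomial in $n$ or $N$. Our question is: *can all explanations be published as accurately as a single private clustering?*

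**Our contributions.** Let $p=1$ for $k$-median and $p=2$ for $k$-means. The notation $\tilde O$ hides powers of $\log N$.

1. On planar networks with arbitrary one-way streets, we release the cost of moving any published center to any location. The error is $\tilde O(D^p/\epsilon)$, independent of both $n$ and $k$ (Theorem 3).
2. On two-way planar networks, we release a synthetic population that preserves the cost of every center set $C$ up to $\tilde O(|C|D^p/\epsilon)$. It gives explanations in which all centers are re-optimized (Theorem 4 and Corollary 1).
3. We prove that the distance matrix of every strongly connected planar digraph has factorization norm $\tilde O(D)$ (Theorem 2).
4. We show that both bounds are optimal up to logarithms, the second when a clustering is also published. On non-planar networks, error $\Omega(D^p\sqrt{n/\epsilon})$ is necessary even for $k=1$ (Section 5).

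Both releases are $\epsilon$-DP and take polynomial time.

## 2 Related Work

Gupta et al. [4] studied private $k$-median in finite metrics and showed that additive error at least linear in $k$ is necessary. Private coresets [5, 6], on which [1] is built, preserve Euclidean costs up to both multiplicative and additive error. Computing them is hard in some high-dimensional settings [7]. Non-private coresets for planar metrics are studied in [8]. In our model the network is public and the agents are private, unlike the model with private edge lengths [9].

General query release gives error $\tilde O(\sqrt{n/\epsilon})$ [10], now also under pure DP [11]. Under approximate DP, the additive error becomes polylogarithmic if a constant relative error is allowed [12]. Huang and Roth [13] release sums of distances by embedding the metric into $\ell_1$. That route loses the distortion as a multiplicative factor, even with the recently announced constant-distortion embedding of planar metrics [14].

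Our proofs build on several known ideas.

- Li and Parter [15] observed that planar distance patterns cannot alternate around a face. Fredslund-Hansen, Mozes and Weimann [16] proved the tight quadratic bound on the number of patterns in unweighted undirected graphs. Lemma 5 is an approximate, height-sensitive version of this kind of count, which is related to weakly separated set families [17]. Patterns in weighted digraphs are also used in [18].
- Lemma 4 is a real-valued, multiscale analogue of low-crossing structures in range searching [19], which were brought to privacy in [20]. It uses ball growing [21].
- The separators come from [22, 23], and Lemma 3 is a graph version of Delaunay inclusion–exclusion [24].
- Noise is added by the matrix mechanism [25].

## 3 Preliminaries

A *planar network* is a strongly connected planar digraph with positive arc lengths on a set $V$ of $N\ge3$ vertices. It is *two-way* if every arc has a reverse arc of equal length. Let $d$ be the shortest-path distance, $d(x,C)=\min_{c\in C}d(x,c)$, and $D=\max_{u,v}d(u,v)$. Travel from centers to agents is handled by reversing all arcs.

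**Definition 1 (Cost).** For a multiset $X$ of $n$ vertices and a nonempty $C\subseteq V$, let $\mathrm{cost}_X(C)=\sum_{x\in X}d(x,C)^p$. The same notation applies to weighted populations. Let $OPT$ be the least cost of $k$ centers, and $OPT_z$ the least cost of $k$ centers that include $z$.

**Privacy model.** Two datasets are neighbors if they differ in the location of one agent. Throughout, $0<\epsilon\le1$.

**Definition 2 ([3]).** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]$ for all neighbors $X,X'$ and all events $E$.

We require this of the whole collection of explanations. Agents may therefore share their answers, and they need not disclose which locations interest them.

**Definition 3 (Explanations).** The *re-planning explanation* for $z$ is
$$\Delta(z)=OPT_z-OPT.$$
Given a published center set $S$, the *relocation explanation* is
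$$\Delta_S(z)=\min_{s\in S}\mathrm{cost}_X(S-s+z)-\mathrm{cost}_X(S).$$

The first is the quantity that [1] aims to report. The second allows only one center to move.

**Definition 4 (Factorization).** For a real matrix $M$, let $\gamma(M)$ be the infimum of all $r$ such that $M=RA$, where each column of $A$ has $\ell_1$-norm at most $1$ and each row of $R$ has $\ell_2$-norm at most $r$.

This quantity is at least the usual $\gamma_2$ norm.

**Lemma 1.** (a) Taking submatrices, or multiplying columns by numbers in $[-1,1]$, does not increase $\gamma$.

Now let $M=\sum_iM_i$, where $M_i$ vanishes outside a block $Q_i\times U_i$. Suppose each row lies in at most $r$ of the $Q_i$ and each column in at most $c$ of the $U_i$.

(b) We have $\gamma(M)\le c\sqrt r\max_i\gamma(M_i)$.

(c) If $r=1$ or $c=1$, then $\gamma(M)\le\sum_i\gamma(M_i)$.

*Proof.* Part (a) is immediate. For the rest, write $M_i=R_iA_i$, stack the $A_i$ and concatenate the $R_i$. Multiply $A_i$ by a weight $w_i$ and divide $R_i$ by it. For (b), take $w_i=1/c$. For (c), take $w_i=1$ if $c=1$, and $w_i=\gamma(M_i)/\sum_j\gamma(M_j)$ if $r=1$. ∎

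A *ramp* is a convex $2$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$. We use three elementary facts.

- The function $\sigma\mapsto\psi(u'-\sigma)-\psi(u-\sigma)$ is monotone and has absolute value at most $2|u-u'|$.
- On a finite ordered set, a monotone function of absolute value at most $B$ is a combination of suffix indicators, with total absolute coefficient at most $3B$.
- In an ordered set of size $N^{O(1)}$, each element lies in $O(\log N)$ dyadic intervals, and each suffix is a disjoint union of $O(\log N)$ of them.

**Lemma 2.** Let $M_{qx}=\psi(u_q(i_x)-\sigma_x)$ have dimensions at most $N^{O(1)}$, where $\psi$ is a ramp, $i_x\in\{1,\dots,m\}$ and $|\sigma_x|\le1$. Suppose each sequence $u_q(1),\dots,u_q(m)$ has values and total variation $O(1)$. Then $\gamma(M)$ and $\gamma(M^{\mathsf T})$ are $O(\log^4N)$.

*Proof.* Put $u_q(0)=-1$. Then
$$M_{qx}=\sum_{i=1}^m\mathbf 1[i_x\ge i]\big(\psi(u_q(i)-\sigma_x)-\psi(u_q(i-1)-\sigma_x)\big).$$
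So each row is a combination of quadrants $\{x:i_x\ge i,\ \sigma_x\ge\theta\}$ with total absolute coefficient $O(1)$. Split each quadrant into products of dyadic intervals. This gives $M=RA$, where the rows of $R$ and the columns of $A$ all have $\ell_1$-norm $O(\log^2N)$. Both claims follow. ∎

## 4 PlanarExplain Mechanism

> **Algorithm 1: PlanarExplain**
>
> **Input:** a planar network, the histogram $h\in\mathbb N^V$ of $X$, and $\epsilon$. In relocation mode, also a public center set $S$.
>
> 1. In relocation mode, query the sets $S-s+z$ for all $s\in S$ and $z\in V$. In re-planning mode, query all nonempty sets of at most six vertices.
> 2. Let $M_{Cx}=d(x,C)^p$ for the queried sets $C$. Compute a factorization $M=RA$ as described below.
> 3. Set $\hat c=R(Ah+Z)$, where $Z$ has independent Laplace entries of scale $2/\epsilon$.
> 4. In relocation mode, return $\hat\Delta_S(z)=\min_s\hat c(S-s+z)-\hat c(S)$ for every $z$.
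> 5. In re-planning mode, return weights $Y\in\mathbb R_{\ge0}^V$ that minimize $\|MY-\hat c\|_\infty$.

The mechanism has three main components.

- **Boundary profiles.** Distances across a short closed walk behave like Lipschitz functions on a two-dimensional space. At precision $\delta$, about $\delta^{-2}$ noisy counts enter an answer, each with weight about $\delta$. Every scale therefore contributes only polylogarithmic variance.
- **Separators.** They reduce all distances to distances across such walks.
- **Six centers suffice.** The cost of any center set is a short signed sum of costs of small sets.

**Theorem 1 (Privacy).** Algorithm 1 is $\epsilon$-DP.

*Proof.* The matrices depend only on public information. Moving one agent changes $Ah$ by at most $2$ in $\ell_1$. Step 3 is therefore the Laplace mechanism [3], and the rest is post-processing. ∎

If $S$ was itself computed privately, the two budgets add.

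**Running Time Analysis.** The constructions below use shortest paths, separators and greedy procedures on matrices of polynomial size. Step 5 is a linear program with $O(N^6)$ constraints. The mechanism thus uses $\mathrm{poly}(N,n)$ arithmetic operations and Laplace samples.

**Utility Analysis.** The main technical result is the following. It is proved in Sections 4.1–4.3.

**Theorem 2 (Factorization of planar distances).** Consider a planar network with $D=1$, a ramp $\psi$, and thresholds $\tau\in[0,1]^V$. The matrix with entries $\psi(d(x,C)-\tau_x)$ has $\gamma=O(\log^{14}N)$ in each of these cases:

(i) the rows $C$ are the single vertices;

(ii) the network is two-way, and the rows $C$ are the nonempty sets of at most six vertices.

For a failure probability $0<\beta<1$ and a large enough absolute constant $c_0$, put
$$t=\frac{c_0D^p\log^{14}N\,\log(N/\beta)}{\epsilon}.$$

In the proofs we scale to $D=1$. If $\|r\|_2\le1$ and $\xi$ has independent standard Laplace entries, then $\mathbb E e^{\langle r,\xi\rangle/2}=\prod_i(1-r_i^2/4)^{-1}\le e^{1/2}$. A union bound over the rows gives
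$$\gamma(M)=O(\log^{14}N)\quad\Longrightarrow\quad\Pr\big[\|\hat c-Mh\|_\infty\le t/4\big]\ge1-\beta.\tag{1}$$

Let $\psi_1(u)=u_+$. Let $\psi_2(u)=u_+^2$ for $u\le1$ and $\psi_2(u)=2u-1$ otherwise. Both are ramps.

**Theorem 3 (Relocation explanations).** On every planar network and for every public $S$, with probability at least $1-\beta$,
$$|\hat\Delta_S(z)-\Delta_S(z)|\le t\qquad\text{for all }z\in V.$$

*Proof.* For $a,u\in[0,1]$,
$$\min(a,u)=\psi_1(u)-\psi_1(u-a),\qquad\min(a,u)^2=\psi_2(u)-\psi_2(u-a)-2a\,\psi_1(u-a).$$
Let $a_1(x)$ and $a_2(x)$ be the distances from $x$ to its nearest and second-nearest centers in $S$, with $a_2=1$ if $|S|=1$. By Theorem 2(i) and Lemma 1, both matrices $M^{(j)}_{zx}=\min(a_j(x),d(x,z))^p$ have $\gamma=O(\log^{14}N)$.

Partition $V$ into cells $V_s$ by nearest center. Then
$$d(x,S-s+z)^p=M^{(1)}_{zx}+\mathbf 1[x\in V_s]\big(M^{(2)}_{zx}-M^{(1)}_{zx}\big).$$
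With rows indexed by $(s,z)$, the first term repeats the rows of $M^{(1)}$ and the second is block diagonal. Lemma 1(b) and (1) finish the proof. ∎

**Lemma 3 (Six centers suffice).** On a two-way planar network, the function $d(\cdot,C)^p$ is a sum of at most $2|C|$ terms $\pm d(\cdot,C')^p$ with $1\le|C'|\le6$.

*Proof.* Suppose $|C|\ge7$. At each vertex, rank the centers by distance, breaking ties by one fixed order. If $c$ beats $c'$ at $x$, it does so all along a shortest path from $x$ to $c$. So the Voronoi cells are connected, and contracting them gives a connected planar graph. Some center $c$ therefore has a set $B$ of neighboring centers with $1\le|B|\le5$. We claim that
$$d(x,C)^p=d(x,C-c)^p+d(x,B+c)^p-d(x,B)^p.$$

Suppose $x$ is in the cell of $c$, so that $d(x,C)=d(x,B+c)$. Let $c'$ be its second-ranked center. A shortest path from $x$ to $c'$ stays within the cells of $c$ and $c'$. Hence $c'\in B$ and $d(x,C-c)=d(x,B)$.

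Otherwise $d(x,C)=d(x,C-c)$. On a shortest path from $x$ to $c$, let $u$ be the last vertex outside the cell of $c$. It lies in the cell of some $c'\in B$. Then $d(x,c')\le d(x,u)+d(u,c')\le d(x,c)$, so $d(x,B+c)=d(x,B)$.

This proves the claim, and the lemma follows by induction. ∎

**Theorem 4 (Synthetic population).** On every two-way planar network, with probability at least $1-\beta$,
$$|\mathrm{cost}_Y(C)-\mathrm{cost}_X(C)|\le|C|\,t\qquad\text{for all nonempty }C\subseteq V.$$

*Proof.* Apply Theorem 2(ii) with $\psi_p$ and $\tau=0$, and then (1). Since $h$ is feasible in Step 5, we get $\|MY-Mh\|_\infty\le t/2$. Now apply Lemma 3. ∎

**Corollary 1 (Re-planning explanations).** Let $S$ be an optimal set of $k$ centers for $Y$, and let $S^{(z)}$ be optimal for $Y$ among those containing $z$. Put $\hat\Delta(z)=\mathrm{cost}_Y(S^{(z)})-\mathrm{cost}_Y(S)$, which is always nonnegative. On the event of Theorem 4, for all $k$ and $z$,
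$$\mathrm{cost}_X(S)\le OPT+2kt,\qquad|\hat\Delta(z)-\Delta(z)|\le2kt.$$

*Proof.* Replacing $X$ by $Y$ changes the cost of each set of $k$ centers by at most $kt$. It therefore changes the minimum over any family of such sets by at most $kt$. ∎

Exact optimization on $Y$ takes polynomial time for fixed $k$. For large $k$, any $w$-approximation algorithm for weighted instances, run on $Y$, returns centers of true cost at most $w\cdot OPT+(w+1)kt$.

### 4.1 Factorization across one boundary

Extend the underlying simple plane graph to a triangulation. Give each edge $uv$ length $d(u,v)$ in one direction and $d(v,u)$ in the other. Distances do not change, and every arc now has length at most $1$.

**Definition 5.** Let $F$ be a matrix with entries in $[-1,1]$. For a nonempty set $T$ of rows, let $\rho_T(x,x')=\max_{q\in T}|F_{qx}-F_{qx'}|$. We call $F$ *$K$-thin*, for $K\ge1$, if for all $T$ and $0<\delta\le1$, at most $K|T|/\delta^2$ columns can be pairwise more than $\delta$ apart in $\rho_T$.

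**Lemma 4 (Thin matrices factor).** Let $F$ be $K$-thin, with at most $N$ columns and $N^{O(1)}$ rows. For any ramp $\psi$ and any real offsets $b_q,\sigma_x$, the matrix
$$\psi(F_{qx}+b_q-\sigma_x)-\psi(b_q-\sigma_x)$$
has $\gamma=O(\sqrt K\log^{10}N)$.

**Lemma 5 (Packing bound).** Let $\Lambda\ge1$ and $0<\delta\le1$. Let $\mathcal E$ be a family of at most $N$ subsets of $[0,\Lambda]$, all of equal measure and each a finite union of intervals. Write $h_E(y)=|E\cap[0,y)|$. Suppose that for all distinct $E,E'\in\mathcal E$:

(a) no four increasing points lie alternately in $E\setminus E'$ and $E'\setminus E$;

(b) $|h_E(y)-h_{E'}(y)|\le2$ for all $y$;

(c) $|E\triangle E'|>\delta$.

Then $|\mathcal E|=O(\Lambda\delta^{-2}\log^2N)$.

These lemmas are proved in Appendices A and B. The linear dependence on $\Lambda$ is what allows one-way streets.

**Lemma 6 (One boundary).** Let $\Phi$ be an open face of a connected subgraph with at least one edge. Suppose its boundary walk has length at most $L$ in one of its two directions, and let $o$ be a vertex of that walk. Index columns by vertices in the closure of $\Phi$. Index rows by $N^{O(1)}$ nonempty vertex sets disjoint from $\Phi$. Then, for any ramp $\psi$ and real thresholds $\tau_x$, the matrix
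$$\psi\big(d(x,C)-\tau_x\big)-\psi\big(d(x,o)+d(o,C)-\tau_x\big)$$
has $\gamma=O(L\log^{11}N)$.

*Proof.* Divide lengths and thresholds by $L$, and replace $\psi(u)$ by $\psi(Lu)/L$. We may then assume $L=1$. Let
$$F_{Cx}=d(x,C)-d(x,o)-d(o,C).$$
A shortest path from $x$ to $C$ meets the boundary at some vertex $v$, and $d(v,o)+d(o,v)\le1$. Hence $F_{Cx}\in[-1,0]$. By Lemma 4, it suffices to show that $F$ is $O(\log^2N)$-thin. Fix a set $T$ of rows, and let $T'=T\cup\{\{o\}\}$.

**The first step: profiles.** Cut the face open. This gives a graph in a disc whose boundary cycle $v_0,\dots,v_{m-1}$ has one vertex for each occurrence on the walk. A column on the boundary is represented by any one of its copies. The forward arcs $v_i\to v_{i+1}$ have lengths $\ell_i^+$ summing to at most $1$.

Give the backward arc $v_{i+1}\to v_i$ the new length
$$\ell_i^-=\max_{C\in T'}\big(d(v_{i+1},C)-d(v_i,C)\big)_+ .$$
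Around the cycle, $d(\cdot,C)$ decreases by at most $1$ in total, so it also increases by at most $1$. Thus $\sum_i\ell_i^-\le|T|+1$.

Let $f_x(v)$ be the distance from $x$ to $v$ in this modified disc. For every $C\in T'$,
$$d(x,C)=\min_i\big(f_x(v_i)+d(v_i,C)\big).\tag{2}$$
For "$\le$", note that $d(\cdot,C)$ decreases along each arc of the disc by at most its length. For "$\ge$", stop a shortest path from $x$ to $C$ at its first boundary vertex.

By (2), $d(x,C)-d(x',C)$ lies between the minimum and maximum of $f_x-f_{x'}$ on the boundary. This also holds for $C=\{o\}$. Therefore
$$\rho_T(x,x')\le\max_i(f_x-f_{x'})(v_i)-\min_i(f_x-f_{x'})(v_i).\tag{3}$$

**The second step: no alternation.** Let $g=f_x-f_{x'}$. Suppose four of its increments along the boundary have signs $+,-,+,-$ in cyclic order. Removing these four edges leaves four boundary arcs. Choose a maximizer of $g$ on each arc that follows a rise, and a minimizer on each arc that follows a fall. Both maxima exceed both minima, so some $\theta$ lies strictly between them.

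If $u$ lies on a shortest path from $x$ to $v$, the triangle inequality gives $g(u)\le g(v)$. So the shortest paths from $x$ to the two minimizers stay in $\{g<\theta\}$. Likewise, those from $x'$ to the two maximizers stay in $\{g>\theta\}$. These disjoint connected sets join alternating boundary points of a disc, which is impossible.

**The third step: counting.** Lay consecutive blocks of lengths $\ell_i^++\ell_i^-$ in $[0,|T|+2]$. Let $E_x$ contain the initial part of block $i$ of length
$$\ell_i^-+f_x(v_{i+1})-f_x(v_i)\in[0,\ell_i^++\ell_i^-].$$
All these sets have measure $\sum_i\ell_i^-$. The second step gives condition (a) of Lemma 5.

The function $h_{E_x}-h_{E_{x'}}$ equals $g(v_i)-g(v_0)$ at the start of block $i$ and is monotone within each block. Because of the forward cycle, the boundary values of each $f_x$ lie in an interval of length $1$. This gives condition (b).

Finally, (3) gives $\rho_T(x,x')\le|E_x\triangle E_{x'}|$. So Lemma 5 bounds any $\delta$-separated set of columns by $O(|T|\delta^{-2}\log^2N)$. ∎

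### 4.2 Factorization for one-way networks

Fix a root $r$ and a tree of shortest paths out of $r$. The duals of the non-tree edges form a tree on the faces, the *cotree*, of degree at most three. Deleting a cotree edge splits the faces into the two sides of the corresponding fundamental cycle. Assign to each vertex $v$ an incident face $\phi(v)$.

A fundamental cycle can be long in both directions. We replace it by directed cycles of small total length.

*Proof of Theorem 2(i).* We recursively factor the submatrix whose rows $z$ and columns $x$ lie in a set $U$, starting from $U=V$. If $|U|<12$, then $\gamma=O(1)$.

Otherwise, weight each face by the number of vertices of $U$ assigned to it, which is at most three. The heaviest branch at a weighted centroid of the cotree has weight between $(|U|-3)/3\ge|U|/4$ and $|U|/2$. So some non-tree edge $uv$ has a fundamental cycle with weight at most $3|U|/4$ on each side.

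**Directed cycles.** Let $P$ be a shortest path from $u$ to $r$. Form a closed directed walk $W$ from five parts: the tree path from $r$ to $u$, the path $P$, the tree path from $r$ to $v$, the arc $vu$, and $P$ again. Its length is at most $5$. Modulo two, its undirected edges form the fundamental cycle.

Decompose $W$ into simple directed cycles and discard those with two arcs. Call the rest $Z_1,\dots,Z_m$. By parity, two faces separated by the fundamental cycle are separated by some $Z_i$.

Choose $o_i\in Z_i$, and number the cycles so that $o_1,\dots,o_m$ occur in order along $W$. Then $\sum_i d(o_i,o_{i+1})\le5$. So the sequence $i\mapsto d(o_i,z)$ falls by at most $5$ in total, and $i\mapsto d(x,o_i)$ rises by at most $5$ in total. Both take values in $[0,1]$, so both have total variation at most $11$.

**Groups.** For $i=1,\dots,m$, split the remaining vertices $w\in U$ according to the side of $Z_i$ containing $\phi(w)$. Remove the smaller part and call it $U_i$. Let $U_{m+1}$ be what is left.

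The faces of $U_{m+1}$ lie on one side of every $Z_i$, and hence on one side of the fundamental cycle. Every group therefore has size at most $3|U|/4$. We recurse within the groups. Let $i(w)$ be the index of the group containing $w$.

**Entries between groups.** For $i(x)\ne i(z)$, put $i=\min(i(x),i(z))$. Write the entry as the *base term*
$$\psi\big(d(x,o_i)+d(o_i,z)-\tau_x\big)$$
plus a remainder.

For each $i$, the remainders with $i=i(x)<i(z)$ form a block separated by $Z_i$. Lemma 6 bounds its $\gamma$ by $O(\mathrm{length}(Z_i)\log^{11}N)$. These blocks have disjoint columns. The same bound holds for the blocks with $i=i(z)<i(x)$, which have disjoint rows. The lengths sum to at most $5$, so Lemma 1 bounds all remainders together by $O(\log^{11}N)$.

The base terms with $i(x)<i(z)$ have the form in Lemma 2. Take $\sigma_x=\tau_x-d(x,o_{i(x)})$, and let $u_z(i)=d(o_i,z)$ for $i<i(z)$ and $u_z(i)=-1$ otherwise.

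The base terms with $i(z)<i(x)$ have the transposed form. Take $\sigma_z=-d(o_{i(z)},z)$, and let $u_x(i)=d(x,o_i)-\tau_x$ for $i<i(x)$ and $u_x(i)=-1$ otherwise. In both cases set $\sigma=0$ on $U_{m+1}$.

Thus the entries between groups have $\gamma=O(\log^{11}N)$. Each vertex lies in $O(\log N)$ sets of the recursion, so Lemma 1(b) completes the proof. ∎

### 4.3 Factorization for two-way networks

*Proof of Theorem 2(ii).* Recursively split the cotree at balanced edges until single faces remain. This gives a binary hierarchy of *regions* of depth $O(\log N)$.

Fix a region $\mathcal R$ other than the whole cotree. Let $H$ consist of the non-tree edges at which its ancestors were split, together with the tree paths from $r$ to their endpoints. Then $H$ is connected and has total length $O(\log N)$.

The faces of $\mathcal R$ are joined across edges outside $H$. Every other face is separated from them by a fundamental cycle in $H$. So they make up exactly one face $\Phi$ of $H$. Its boundary walk uses each edge at most twice and, since lengths are symmetric, has length $O(\log N)$.

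Call $\mathcal R$ *free* for $C$ if it contains no face $\phi(c)$ with $c\in C$. In that case $C\cap\Phi=\emptyset$. Give $\mathcal R$ the block whose columns are the $x$ with $\phi(x)\in\mathcal R$, and whose rows are the $C$ for which $\mathcal R$ is free but its parent is not. Lemma 6, together with Lemma 2 for $m=1$, bounds this block by $O(\log^{12}N)$.

The remaining entries belong to single faces that are not free. Each such face gives a block with at most three columns, so $\gamma=O(1)$.

These blocks partition the matrix. Each column meets $O(\log N)$ of them, and so does each row, because $|C|\le6$. Lemma 1(b) completes the proof. ∎

## 5 Lower Bounds

One query already needs error $\Omega(D^p/\epsilon)$, by group privacy, so Theorem 3 is optimal up to logarithms. The next theorem addresses the factor $k$ and the role of planarity. Its proofs adapt the standard arguments of [4] and [26].

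**Theorem 5 (Necessary error).** Let $g=\lfloor1/\epsilon\rfloor$.

(a) On a star with $20k$ leaves, every $\epsilon$-DP algorithm that outputs $k$ centers has, on some dataset, excess cost $\Omega(kD^p/\epsilon)$ with probability at least $2/3$.

(b) For every power of two $m$, there is an undirected network on $4m$ vertices with the following property. For $k=1$ and $n=gm$, any $\epsilon$-DP release of all explanations, of either kind, that succeeds with probability $0.9$ has error $\Omega(D^p\sqrt{n/\epsilon})$.

*Proof.* Moving $g$ agents changes any output probability by a factor of at most $e$.

(a) Use unit edges and split the leaves into $k$ groups of $20$. Put $g$ agents on one uniformly random leaf of each group, so that $OPT=0$. Compare this with a dataset in which the leaf of group $i$ is resampled. The occupied leaf of group $i$ is then seen to be opened with probability at most $e/20$ times the expected number of centers in that group.

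So at most $ek/20$ occupied leaves are opened in expectation. By Markov's inequality, at least half are missed with probability at least $2/3$. Each missed leaf costs at least $g$.

(b) Let $B$ be an $m\times m$ Hadamard matrix. For $i,j\le m$ and signs $s,s'\in\{\pm1\}$, join vertices $a_i^s$ and $z_j^{s'}$ by an edge of length $2+ss'B_{ji}$. Each edge is a shortest path, and $D\le6$.

For uniform $\xi\in\{\pm1\}^m$, put $g$ agents at each $a_i^{\xi_i}$. The explanations for $z_j^+$ and $z_j^-$ differ by $(3^p-1)g(B\xi)_j$.

If all errors are at most $g\sqrt m/4$, inverting $B$ recovers $\xi$ to within $\sqrt m/4$ in $\ell_2$. At most $m/16$ signs are then wrong. The expected fraction of wrong signs would be at most $1/16+0.1$. Privacy forces each sign to be wrong with probability at least $1/(1+e)>1/4$, a contradiction. ∎

## 6 Conclusions

On two-way planar networks, publishing a clustering together with all its contrastive explanations needs only polylogarithmically more error than publishing the clustering alone. Explanations that move one center have error independent of $k$, even with arbitrary one-way streets. On general networks neither statement holds.

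Several questions remain open. We have not proved Theorem 4 for one-way networks. We do not determine the best dependence on $k$ when re-planning explanations are released without a clustering. Finally, the logarithmic exponents are not optimized and are too large for the bounds to be useful at practical sizes.

## Appendix A: Additional proofs for thin matrices

*Proof of Lemma 4.* Let $F$ have $Q$ rows, and put $\lambda=\lceil\log_2(2QN)\rceil$. The indices $i,j$ range over $0,\dots,\lambda$. We factor at least half of the rows with $\gamma=O(\sqrt K\lambda^9)$. Repeating on the remaining rows takes at most $\lambda$ rounds, and Lemma 1(b) then gives the claim.

**The first step: test rows.** For each $i$ and each pair of columns, mark the $\lceil2^{-i}Q\rceil$ rows on which the pair differs most. The greedy algorithm finds $O(2^i\lambda)$ rows that hit all these marked sets. Let $T_i$ be the union of the hitting sets up to index $i$, and put $\rho_i=\rho_{T_i}$. Then $|T_i|=O(2^i\lambda)$, and for all $x,x'$,
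$$\#\{q:|F_{qx}-F_{qx'}|>\rho_i(x,x')\}<2^{-i}Q.\tag{4}$$
In particular, $\rho_\lambda$ is the distance over all rows.

**The second step: nested partitions.** We construct partitions $P_{ij}$ of the columns with three properties:

- $P_{ij}$ refines $P_{i'j'}$ whenever $i'\le i$ and $j'\le j$;
- its cells have $\rho_i$-diameter at most $\eta_j=c\lambda^32^{-j}$, for a constant $c\ge1$;
- $\sum_{i,j}2^{-i}4^{-j}|P_{ij}|=O(K\lambda^3)$.

By thinness, a greedy net gives a partition $B_{ij}$ into $O(K\lambda2^i4^j)$ *pieces* of $\rho_i$-diameter at most $2^{1-j}$. Give each piece of $B_{ij}$ weight $2^{-i}4^{-j}$, both now and after any refinement. The initial total weight is $O(K\lambda^3)$.

Process the pairs $(i,j)$ in any order. For the current pair, call the pieces of all $B_{i'j'}$ with $i'\ge i$ and $j'\ge j$ *active*. They have $\rho_i$-diameter at most $\delta=2^{1-j}$.

Build a partition $\Pi_{ij}$ as follows. Pick an unassigned column $x$. Let $w(a)$ be the weight of the active pieces that contain an unassigned column within $\rho_i$-distance $a\delta$ of $x$. Since $8^{-\lambda}\le w(a)\le(\lambda+1)^2N$, some nonnegative integer $a=O(\lambda^3)$ satisfies
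$$w(a+1)\le\big(1+(\lambda+1)^{-2}\big)\,w(a).$$
Make the unassigned columns within distance $(a+1)\delta$ of $x$ into a cell, and repeat.

This cell meets active pieces of total weight $w(a+1)$. It exhausts every piece counted by $w(a)$, so those pieces are never counted again. Now refine all active pieces by $\Pi_{ij}$. The total weight grows by a factor of at most $1+(\lambda+1)^{-2}$, and over all pairs by a factor of at most $e$.

Let $P_{ij}$ be the common refinement of all $\Pi_{i'j'}$ with $i'\le i$ and $j'\le j$. The final $B_{ij}$ refines $P_{ij}$, so all three properties hold.

**The third step: rounding.** Choose a representative column in each cell. For a row $q$ and column $x$, let $g_{ij}$ be the entry of row $q$ at the representative of the $P_{ij}$-cell of $x$.

Put $u_{0j}=g_{0j}$. For $i\ge1$, say that a *reset* occurs at $(i,j)$ if $|g_{ij}-g_{i-1,j}|>\eta_j$. Set $u_{ij}=g_{ij}$ at a reset, and $u_{ij}=u_{i-1,j}$ otherwise.

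For fixed $q$, the value $u_{ij}$ is constant on each cell of $P_{ij}$. By induction, $|u_{ij}-g_{ij}|\le i\eta_j$. Hence
$$|u_{\lambda j}-F_{qx}|\le(\lambda+1)\eta_j.\tag{5}$$
Set $u_{i,-1}=0$ and $\eta_{-1}=2\eta_0$, so that (5) also holds for $j=-1$.

The two representatives compared at $(i,j)$ lie in one cell of $P_{i-1,j}$. By (4), on any fixed cell of $P_{ij}$, at most a $2^{1-i}$ fraction of the rows reset at $(i,j)$.

**The fourth step: telescoping.** Write $\Psi(u)=\psi(u+b_q-\sigma_x)$. Put $e_{-1,j}=0$ and
$$e_{ij}=\big(\Psi(u_{ij})-\Psi(u_{i,j-1})\big)\cdot\mathbf 1\big[|u_{ij}-u_{i,j-1}|\le3(\lambda+1)\eta_j\big].$$
By (5), the indicator equals $1$ when $i=\lambda$. Therefore
$$\Psi(F_{qx})-\Psi(0)=\big(\Psi(F_{qx})-\Psi(u_{\lambda\lambda})\big)+\sum_{i,j}(e_{ij}-e_{i-1,j}).\tag{6}$$

Sort each cell of each $P_{ij}$ by $\sigma_x$. Let the rows of $A$ be the indicators of all dyadic intervals of these sorted cells, with separate copies for each $(i,j)$, together with all singletons. Each column of $A$ has $O(\lambda^3)$ ones.

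The first term of (6) is $O(\lambda^4/N)$ in every entry. We express it by singletons, with a coefficient vector of $\ell_2$-norm $O(\lambda^4)$.

Now fix a cell of $P_{ij}$. On it, $e_{ij}-e_{i-1,j}$ vanishes unless $i=0$ or a reset occurs at $(i,j)$ or $(i,j-1)$. So it is nonzero for at most a $4\cdot2^{-i}$ fraction of the rows.

For those rows, it is a difference of two monotone functions of $\sigma_x$, each of absolute value $O(\lambda^42^{-j})$. It is thus a combination of the cell's dyadic intervals, with a coefficient vector of $\ell_2$-norm $O(\lambda^{9/2}2^{-j})$.

Averaged over the rows, the squared norm of the whole coefficient vector is
$$O(\lambda^8)+O(\lambda^9)\sum_{i,j}2^{-i}4^{-j}|P_{ij}|=O(K\lambda^{12}).$$
So at least half of the rows have norm $O(\sqrt K\lambda^6)$. Normalizing $A$ gives $\gamma=O(\sqrt K\lambda^9)$ for these rows. ∎

## Appendix B: Additional proofs for the packing bound

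*Proof of Lemma 5.* Put $\eta=\delta/8$. Each difference $E\setminus E'$ has measure greater than $4\eta$.

Choose *test points* in $[0,\Lambda]$ by a Poisson process of intensity $c\ln N/\eta$, for a large constant $c$. Apply Poisson tail bounds to the initial parts of measure $\eta$ and $2\eta$ of each $E\setminus E'$, and apply Markov's inequality to the total count. With positive probability, there are $O(\Lambda\eta^{-1}\log N)$ tests, and for all $E,E',y$:

1. if $(E\setminus E')\cap[0,y)$ contains no test, its measure is at most $\eta$;
2. if its measure is at most $2\eta$, it contains at most $\kappa=O(\log N)$ tests.

Encode each set by the binary word recording which tests it contains, from left to right. By property 1 these words are distinct. Their prefix tree therefore has $|\mathcal E|-1$ branching nodes.

Consider a prefix $v$ that branches at a test $y$. Choose sets $E_v^1\ni y$ and $E_v^0\not\ni y$ with this prefix. By property 1,
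$$|(E_v^1\triangle E_v^0)\cap[0,y)|\le2\eta,\qquad|h_{E_v^1}(y)-h_{E_v^0}(y)|\le\eta.\tag{7}$$

Group the prefixes that branch at $y$ into buckets of width $\eta$ according to $h_{E_v^1}(y)$. By (b), there are $O(1/\eta)$ buckets. Order the prefixes in one bucket coordinatewise.

**Chains have at most $\kappa+1$ elements.** If $v\ge v'$, then $E_{v'}^1\setminus E_v^1$ has no test before $y$, so its measure there is at most $\eta$. The two heights differ by at most $\eta$. Hence $E_v^1\setminus E_{v'}^1$ has measure at most $2\eta$ before $y$. By property 2, $v$ and $v'$ differ in at most $\kappa$ positions.

**Antichains have at most two elements.** Let $v,v'$ be incomparable, with $v$ lexicographically larger. Then there are tests $y_1<y_2<y$ with
$$y_1,y\in E_v^1\setminus E_{v'}^0,\qquad y_2\in E_{v'}^0\setminus E_v^1.$$
By (a), $E_{v'}^0\subseteq E_v^1$ after $y$. These sets have equal total measure, and their heights at $y$ differ by at most $2\eta$. So their symmetric difference after $y$ has measure at most $2\eta$.

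Suppose $v_1,v_2,v_3$ are pairwise incomparable and in increasing lexicographic order. The last bound applies to each consecutive pair in
$$E_{v_2}^1,\quad E_{v_1}^0,\quad E_{v_3}^1,\quad E_{v_2}^0.$$
With (7), this gives $|E_{v_2}^1\triangle E_{v_2}^0|\le6\eta+2\eta=\delta$, contradicting (c).

By Dilworth's theorem, each bucket has at most $2(\kappa+1)$ elements. Summing over tests and buckets,
$$|\mathcal E|-1=O(\Lambda\eta^{-1}\log N)\cdot O(\eta^{-1})\cdot O(\log N)=O(\Lambda\delta^{-2}\log^2N).\qquad∎$$
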